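# Sharp Quantification of the Errors of SEP and SINR in Linear-Quantized Precoding for Massive MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quantized precoding allows a base station with $N$ antennas and low-resolution digital-to-analog converters to serve $K$ users at low cost. Its performance is usually predicted by a scalar Gaussian model that becomes exact as $N$ and $K$ grow proportionally. Zhang and Xu bounded the error of the predicted symbol error probability (SEP) by $O((\ln K/K)^{1/3})$. In this paper we determine the true order. The error is $O(\ln K/K)$ under weaker assumptions than theirs, and it is $O(1/K)$ when the precoding function has bounded variation. Both orders are attained. For absolutely continuous precoding functions we compute the coefficient of $1/K$. These results follow from an expansion in total variation of the joint law of any $m$ users, valid for every bounded measurable quantizer. Under bounded variation, this law is within $O(m/K)$ of $m$ independent Gaussian channels, and we give a matching lower bound under an explicit nondegeneracy condition. We also obtain the rate $1/K$ for the signal-to-interference-plus-noise ratio (SINR) and for the optimal value of SINR maximization.

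**Keywords:** massive MIMO; linear-quantized precoding; SEP; SINR; total variation; sharp error bounds

## 1 Introduction

Low-resolution digital-to-analog converters reduce the cost and power consumption of massive multiple-input multiple-output (MIMO) transmitters. The simplest compatible scheme applies a linear precoder and quantizes its output entry by entry. The nonlinearity makes the received signal hard to describe exactly, so designers use a signal-plus-Gaussian-noise model suggested by the Bussgang decomposition [7, 11].

Wu et al. [14] justified this model for Rayleigh fading. They derived an exact statistically equivalent system and proved that its SEP and SINR converge to those of the Gaussian model. Limit theorems have since been obtained for nonlinear precoders [13]. Zhang and Xu [15] took up the question of accuracy in finite dimensions. Using the Ky Fan distance, they obtained the bound
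$$
|\widehat{\mathrm{SEP}}_k(\beta)-\overline{\mathrm{SEP}}(\beta)|=O\big((\ln K/K)^{1/3}\big)
$$
[15, Theorem 4.2]. To our knowledge this is the best rate available for the model. They also studied the stability of SINR maximization and left an explicit rate for its optimal value open.

The effective gain fluctuates on the scale $K^{-1/2}$, which limits any argument that compares realizations of the two models. We compare their laws instead. The fluctuations then enter only through their mean and covariance. The main contributions are the following.

- **Optimal rates for the SEP.** The error is $O(\ln K/K)$ in general. It is $O(1/K)$ for precoding functions of bounded variation, which include matched filtering (MF), zero-forcing (ZF) and regularized ZF. We compute the coefficient of $1/K$ for absolutely continuous precoding functions and show that neither order can be improved (Theorems 4.2 and 4.3). No continuity of the quantizer is required.

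- **Optimal decoupling of many users.** The bounds hold in total variation, hence for every detector, and they extend to $m$ users jointly. For ZF with any finite-alphabet quantizer of nonzero gain, the distance to $m$ independent Gaussian channels has exact order $m/K$ for all $1\le m\le K$ (Theorems 4.1–4.3).

- **Explicit rates for the SINR.** The errors of the SINR and of its optimal value are $O(1/K)$, uniformly over classes of precoding functions of bounded variation (Theorem 5.1).

Section 2 sets up the models. Section 3 reduces their comparison to three real statistics. Section 4 treats the SEP, Section 5 treats the SINR, and Section 6 concludes. Two longer proofs are in the appendix.

**Notation.** We write $z^\dagger$ for the complex conjugate and identify $\mathbb C$ with $\mathbb R^2$ in gradients and covariance matrices. The first $m$ entries of a vector $x$ form $x_{[m]}$. The symbol $\|\cdot\|_1$ denotes the total variation norm of a signed measure, which is the $L^1$ norm of its density when it has one. For a symmetric matrix $\Sigma$, put $\Sigma:\nabla^2=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. Throughout, $Z\sim\mathcal{CN}(0,1)$.

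## 2 System models and performance metrics

### 2.1 The original model

Let $H=UDV^{\mathsf H}\in\mathbb C^{K\times N}$ be the channel matrix, with singular values $d_1,\dots,d_K$. As in [14, 15], the users receive
$$
y=\eta w+n,\qquad w=Hq(Ps),\qquad P=Vf(D)^{\mathsf T}U^{\mathsf H}. \tag{1}
$$
Here $\eta>0$, the quantizer $q$ acts entrywise, and $f$ acts on the $K$ singular values. MF corresponds to $f(d)=d$ and ZF to $f(d)=1/d$. The following assumptions are in force throughout.

**Assumption 2.1.** $H$, $n$ and $s$ are independent and have i.i.d. entries. Their laws are, respectively, $\mathcal{CN}(0,1/N)$, $\mathcal{CN}(0,\sigma^2)$ with $\sigma\ge0$, and the uniform law on a finite set $\mathcal S\subset\mathbb C\setminus\{0\}$. Put $\sigma_s^2=\mathbb E|s_1|^2$.

**Assumption 2.2.** $f:(0,\infty)\to(0,\infty)$ is Borel and bounded on compact sets.

**Assumption 2.3.** $q:\mathbb C\to\mathbb C$ is Borel, $|q|\le M_0$, and $q$ is not almost everywhere zero.

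**Assumption 2.4.** $N/K\to\gamma\in(1,\infty)$.

In [15], $f$ and $q$ must also be continuous almost everywhere, and the discontinuities of $q$ must lie on finitely many lines and rays. The rate there further assumes that, for large $K$, all $d_i$ lie almost surely in
$$
\mathcal I=\Big[\tfrac12-\tfrac1{2\sqrt\gamma},\ \tfrac32+\tfrac1{2\sqrt\gamma}\Big].
$$
We use none of these conditions.

### 2.2 The asymptotic model

Let $c=K/N$ and $\lambda_\pm=(1\pm\sqrt c)^2$. Let $d>0$ be such that $d^2$ has the Marchenko–Pastur density $\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)}/(2\pi c\lambda)$ on $[\lambda_-,\lambda_+]$. Denote the law of $d$ by $\mu$. Recall that $\mathbb Ed^2=1$ and $\mathbb Ed^4=1+c$. Define
$$
\alpha^2=c\,\sigma_s^2\,\mathbb Ef^2(d),\qquad
\overline C_1=\frac{\mathbb E[Z^\dagger q(\alpha Z)]}{\alpha},\qquad
\overline C_2^2=\mathbb E|q(\alpha Z)|^2-\alpha^2|\overline C_1|^2,
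$$
$$
\overline T_s=\overline C_1\mathbb E[df(d)],\qquad
\overline T_g^2=\sigma_s^2|\overline C_1|^2\operatorname{var}[df(d)]+\overline C_2^2 .
$$
We have $\overline C_2>0$, because equality in the Cauchy–Schwarz inequality would make $q$ linear almost everywhere. The asymptotic model is
$$
\bar y=\eta\overline T_s\,s+\eta\overline T_g\,\mathsf g+n, \tag{2}
$$
where $\mathsf g\sim\mathcal{CN}(0,I_K)$ is independent of $(s,n)$. We evaluate it at the actual ratio $N/K$. This agrees with [15] when $N=\gamma K$, which is the relation used in the estimates there. Remark 4.1 covers the general case.

### 2.3 SINR, SEP and total variation

For $\beta\in\mathbb C$ and the nearest-neighbor decoder $\mathrm{dec}$, let
$$
\widehat{\mathrm{SEP}}_k(\beta)=\mathbb P(\mathrm{dec}(\beta y_k)\ne s_k),\qquad
\widehat{\mathrm{SINR}}_k=\frac{|\mathbb E[s_k^\dagger y_k]|^2}{\sigma_s^2\mathbb E|y_k|^2-|\mathbb E[s_k^\dagger y_k]|^2}.
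$$
By [14, Theorem 1], these are the quantities studied in [15]. Replacing $y$ by $\bar y$ defines $\overline{\mathrm{SEP}}(\beta)$ and $\overline{\mathrm{SINR}}$. For $1\le m\le K$, set
$$
\mathrm{TV}_m=\sup_{\mathcal A\ \mathrm{Borel}}\big|\mathbb P((s_{[m]},y_{[m]})\in\mathcal A)-\mathbb P((s_{[m]},\bar y_{[m]})\in\mathcal A)\big|.
$$
The users are exchangeable, so the choice of the first $m$ is immaterial. The distance $\mathrm{TV}_m$ is nondecreasing in $m$, and $\mathrm{TV}_1$ bounds the error of the SEP.

All estimates below are for sufficiently large $K$. The threshold and the generic constants $C,\kappa>0$ may depend on $q$, $\mathcal S$ and the sequence $N(K)$. They depend on $f$ only through an upper bound for $\sup_{\mathcal I}f$ and a positive lower bound for $\mathbb Ef^2(d)$. The symbol $\varepsilon_K$ denotes a generic sequence that is bounded by $C$ and tends to zero for each fixed $f$. None of these depends on $m,\eta,\sigma$ or $\beta$.

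## 3 The effect of model change on the received signals

The extreme singular values of $H$ converge almost surely to $1\pm\gamma^{-1/2}$ [1, Chapter 5], and they are $1$-Lipschitz functions of $H$. By Gaussian concentration [10], all $d_i$ lie in $\mathcal I$ with probability at least $1-Ce^{-\kappa K}$.

Let the *clipped channel* be obtained by moving each $d_i$ to the nearest point of $\mathcal I$. Its law remains invariant under left and right multiplication by unitary matrices. Clipping changes the law of $(s,w)$ by an exponentially small amount. The same holds for the moments used below, by the Cauchy–Schwarz inequality and $\|w\|\le M_0\sqrt N\|H\|$. We use the clipped channel unless stated otherwise.

Let $\Pi$ be the orthogonal projection onto $s^\perp$, and put
$$
\rho=\frac{\|s\|^2}{K},\qquad A=\frac{s^{\mathsf H}w}{\|s\|^2},\qquad B=\frac{\|\Pi w\|^2}{K-1},
$$
$$
\theta=(A,B)\in\mathbb R^3,\qquad \bar\theta=(\overline T_s,\overline T_g^2).
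$$
The variables $\rho$, $1/\rho$ and $\theta$ are bounded.

Let $g_{(a,v)}$ be the density of $\mathcal{CN}(as_{[m]},vI_m)$. For $v$ in a compact subset of $(0,\infty)$, its derivatives in $(a,v)$ satisfy
$$
\|\nabla^jg_{(a,v)}\|_1\le Cm^{j/2},\qquad j\le3. \tag{3}
$$
Indeed, $\nabla\ln g$ is a sum of $m$ independent centered terms, so its $L^p$ norms are $O(\sqrt m)$. The second and third derivatives of $\ln g$ have $L^p$ norms $O(m)$.

The next lemma is a second-order form of the bound of Diaconis and Freedman [3] on the marginals of a sphere.

**Lemma 3.1.** *Let $\omega$ be uniform on the sphere of radius $\sqrt p$ in $\mathbb C^p$, where $p$ is large, and let $1\le m\le2p/3$. The density $r$ of $\omega_{[m]}$ relative to $\mathcal{CN}(0,I_m)$ satisfies $r\le C$ and*
$$
\Big\|r-1+\frac{(R-m)^2-2R+m}{2p}\Big\|_{L^2(\mathcal{CN}(0,I_m))}\le C\frac{m^2}{p^2},
$$
*where $R$ is the squared norm of the argument.*

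The numerator is the second derivative of the $\mathcal{CN}(0,vI_m)$ density in $v$ at $v=1$, divided by that density.

*Proof.* Put $l=p-m-1$ and $x=R-m-1$. The Lebesgue density of $\omega_{[m]}$ is proportional to $(1-R/p)_+^l$. Hence
$$
r=F/\mathbb EF,\qquad F=e^x(1-x/l)_+^l\in[0,1],
$$
where expectations refer to the Gaussian law. For all real $x$,
$$
|F-1+x^2/(2l)|\le C(|x|^3+x^4)/l^2 .
$$
This follows from Taylor's formula when $|x|\le l/2$, and from $0\le F\le1$ otherwise.

Since $R$ is a sum of $m$ standard exponential variables, $\mathbb Ex^2=m+1$ and $\|x\|_{L^8}\le C\sqrt m$. Thus $F=1-x^2/(2l)+O(m^2/p^2)$ in $L^2$, and
$$
\mathbb EF=1-(m+1)/(2l)+O(m^2/p^2).
$$
The event $x^2\le4(m+1)$ has probability at least $3/4$, and on it $F\ge e^{-x^2/l}\ge\kappa$. So $\mathbb EF$ is bounded below, which gives $r\le C$. Dividing, and replacing $l$ by $p$, gives
$$
r=1-\frac{x^2-m-1}{2p}+O(m^2/p^2)\quad\text{in }L^2 .
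$$
Finally, $x^2-m-1=(R-m)^2-2R+m$. ∎

We now describe the received signals given $\theta$. The invariance argument is the one used in finite de Finetti theorems for linear models [2].

**Proposition 3.1.** *There is $\kappa>0$ such that the following holds for $m\le\kappa K$. On $\{B>0\}$, the law of $w_{[m]}$ given $(s,\theta)$ differs by at most $Cm^2/K^2$ in $\|\cdot\|_1$ from*
$$
g_\theta-\frac1{2K}\Sigma_0(\rho,B):\nabla^2g_\theta,\qquad
\Sigma_0(\rho,v)=\operatorname{diag}\Big(\frac v{2\rho},\frac v{2\rho},v^2\Big).
$$

*Proof.* Condition on $s$, and let $O$ be unitary with $Os=s$. Replacing $H$ by $OH$ preserves its law, leaves $Ps$ and $\theta$ unchanged, and turns $w$ into $Ow$. Hence, given $\theta=(a,v)$, the vector $(w-as)/\sqrt v$ is uniform on the sphere of radius $\sqrt{K-1}$ in $s^\perp$.

The first $m$ rows of an isometry from $\mathbb C^{K-1}$ onto $s^\perp$ have Gram matrix $\Gamma=I_m-s_{[m]}s_{[m]}^{\mathsf H}/\|s\|^2$. So $w_{[m]}$ has the law of $as_{[m]}+\sqrt v\,\Gamma^{1/2}\omega_{[m]}$, with $\omega$ as in Lemma 3.1 and $p=K-1$.

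Put $\epsilon=\|s_{[m]}\|^2/\|s\|^2\le Cm/K$, and choose $\kappa$ so that $\epsilon\le1/2$ and the lemma applies. Let $g^\epsilon$ be the density of $\mathcal{CN}(as_{[m]},v\Gamma)$. By the lemma, the conditional density is
$$
g^\epsilon-\frac{v^2}{2(K-1)}\partial_v^2g^\epsilon+O(m^2/K^2)\quad\text{in }L^1. \tag{4}
$$
The density $g^\epsilon$ is a product. One factor has variance $v(1-\epsilon)$ and mean $a\|s_{[m]}\|$ in the complex direction of $s_{[m]}$. The other factor does not depend on $\epsilon$. The heat equation for the first factor and the product rule give
$$
\Big\|g^\epsilon-g_\theta+\frac{v}{4\|s\|^2}\big(\partial^2_{\operatorname{Re}a}+\partial^2_{\operatorname{Im}a}\big)g_\theta\Big\|_1\le C\epsilon^2,\qquad
\|v^2\partial_v^2(g^\epsilon-g_\theta)\|_1\le Cm\epsilon .
$$
Insert these estimates into (4). Replacing $K-1$ by $K$ costs $O(m/K^2)$. ∎

## 4 The asymptotic error of SEP

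### 4.1 Two intermediate results

Let $\nu$ be the expected empirical law of the singular values of the unclipped channel. Put
$$
\psi(d)=\big(f^2(d),\ df(d),\ d^2f^2(d)\big),\qquad \delta=\int_{\mathcal I}\psi\,\mathrm d(\nu-\mu)\in\mathbb R^3 .
$$
The regularity of $f$ will matter only through $\delta$.

**Lemma 4.1.**

1. *$|(\nu-\mu)(\mathcal J)|\le C/K$ for every interval $\mathcal J$, and $\|\nu-\mu\|_1\le C\ln K/K$.*
2. *$|\delta|\le C\ln K/K$. If $f$ has variation at most $L$ on $\mathcal I$, then $|\delta|\le C(1+L)/K$. If $f$ is absolutely continuous on $\mathcal I$, then $\delta=o(1/K)$.*
3. *Let $\mathcal U_K=\{d>0:K^{-1/2}\le(\lambda_+-d^2)/(2\sqrt c)\le K^{-1/4}\}$. Then $|\nu-\mu|(\mathcal U_K)\ge\kappa\ln K/K$.*

The upper bounds in part 1 go back to Götze and Tikhomirov [5]. Part 3 reflects the oscillatory correction to the mean density; compare [4]. Appendix A.1 proves all three parts.

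The second result gives the mean and covariance of $\theta$. To state it, let
$$
\Phi(z)=\big(z^\dagger q(z),\ |q(z)|^2\big)\in\mathbb C\times\mathbb R,\qquad \phi(t)=\mathbb E\Phi(\sqrt t\,Z).
$$
Differentiating the Gaussian density shows that $\phi$ is smooth on $(0,\infty)$, whether or not $q$ is continuous.

For $\Xi=(\rho,Y,x)\in\mathbb R\times\mathbb R^3\times(\mathbb C\times\mathbb R)$, define
$$
t=c\rho Y_1,\quad (X_1,X_2)=\phi(t)+x,\quad C_1=X_1/t,\quad C_2^2=X_2-|X_1|^2/t, \tag{5}
$$
$$
\Psi(\Xi)=\big(C_1Y_2,\ \rho|C_1|^2(Y_3-Y_2^2)+C_2^2\big).
$$
The map $\Psi$ is smooth near $\bar\Xi=(\sigma_s^2,\mathbb E\psi(d),0)$, and $\Psi(\bar\Xi)=\bar\theta$. Write its Jacobian there as $J=[J_\rho\ J_Y\ J_x]$. Put $h(d)=df(d)-\mathbb E[df(d)]$ and, for real functions $\chi_1,\chi_2$ of $d$,
$$
\Lambda(\chi_1,\chi_2)=\mathbb E[d^2\chi_1\chi_2]-\frac{\mathbb E[df\chi_1]\,\mathbb E[df\chi_2]}{\mathbb Ef^2}.
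$$
The coefficients of our expansion are
$$
\Omega=\operatorname{diag}\Big(\operatorname{var}|s_1|^2,\ \operatorname{Cov}\psi(d),\ c\big[\operatorname{Cov}\Phi(\alpha Z)-\alpha^4\phi'(\alpha^2)\phi'(\alpha^2)^{\mathsf T}\big]\Big),
$$
$$
\Sigma_1=\overline C_2^2\begin{pmatrix}\dfrac{\Lambda(1,1)}{2\sigma_s^2}I_2&\Lambda(1,h)\,\overline C_1\\[2mm] \Lambda(1,h)\,\overline C_1^{\mathsf T}&2\sigma_s^2|\overline C_1|^2\Lambda(h,h)+\overline C_2^2\end{pmatrix},
$$
$$
\Sigma=J\Omega J^{\mathsf T}+\Sigma_1,\qquad \Delta=\Sigma-\Sigma_0(\sigma_s^2,\overline T_g^2),
$$
$$
b_0=\sigma_s^2|\overline C_1|^2\,\mathbb Eh^2+\overline C_2^2\Big(c-\frac{\mathbb Eh^2}{\mathbb Ef^2}\Big),
$$
$$
b=\tfrac12(\Omega:\nabla^2)\Psi(\bar\Xi)-\tfrac{c\alpha^4}2J_x\phi''(\alpha^2)+(0,0,b_0)^{\mathsf T}.
$$
In $\Sigma_1$, the number $\overline C_1$ is read as a column in $\mathbb R^2$. All these coefficients are computed from averages over $s_1$, $d$ and $Z$.

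Finally, let $\mathbb E_m=\mathbb E[\,\cdot\mid s_{[m]}]$ and $\tau=\sum_{k\le m}(|s_k|^2-\sigma_s^2)$. We write $\doteq$ for equality up to a random error whose expected norm is at most $\varepsilon_K/K+Cm/K^2$.

**Proposition 4.1.** *We have $\|\theta-\bar\theta\|_{L^4}\le CK^{-1/2}$. For $1\le m\le K$,*
$$
\mathbb E_m[\theta-\bar\theta]\doteq J_Y\delta+\frac{b+\tau J_\rho}K,\qquad
\mathbb E_m[(\theta-\bar\theta)(\theta-\bar\theta)^{\mathsf T}]\doteq\frac\Sigma K .
$$

The proof is in Appendix A.2.

### 4.2 The expansion and the error bounds

Let $p_{(a,v)}$ be the density of $\mathcal{CN}(\eta as_{[m]},(\eta^2v+\sigma^2)I_m)$. Thus $p_{\bar\theta}$ is the density of $\bar y_{[m]}$ given $s_{[m]}$. Let $\mathcal L_m$ be the law of $y_{[m]}$ given $s_{[m]}$ in the original model (1).

**Theorem 4.1 (Expansion of the joint law).** *For $1\le m\le K$,*
$$
\mathbb E\Big\|\mathcal L_m-p_{\bar\theta}-\Big(J_Y\delta+\frac{b+\tau J_\rho}K\Big)\cdot\nabla p_{\bar\theta}-\frac1{2K}\Delta:\nabla^2p_{\bar\theta}\Big\|_1
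\le C\Big(\frac mK\Big)^{3/2}+\varepsilon_K\frac mK . \tag{6}
$$

The matrix $\Sigma_0$ accounts for the fluctuations of $\theta$ that are already present in the Gaussian model (2). Only the difference $\Delta=\Sigma-\Sigma_0$ contributes to the second-derivative term.

*Proof.* For $m>\kappa K$, every term on the left is bounded, by (3), Lemma 4.1 and $\mathbb E|\tau|\le C\sqrt m$. So assume $m\le\kappa K$, and pass to the clipped channel.

Put $\vartheta=\theta-\bar\theta$. We claim that the law of $w_{[m]}$ given $(s,\theta)$ equals
$$
g_{\bar\theta}+\vartheta\cdot\nabla g_{\bar\theta}+\frac12\Big(\vartheta\vartheta^{\mathsf T}-\frac1K\Sigma_0(\sigma_s^2,\overline T_g^2)\Big):\nabla^2g_{\bar\theta} \tag{7}
$$
up to an error of norm at most
$$
Cm^{3/2}\Big(|\vartheta|^3+\frac{|\vartheta|+|\rho-\sigma_s^2|}K\Big)+C\frac{m^2}{K^2}. \tag{8}
$$
If $|\vartheta|\le\overline T_g^2/2$, this follows from Proposition 3.1, Taylor's formula in $L^1$, and (3). Otherwise the conditional law and (7) both have norm at most $Cm$, which the term $Cm^{3/2}|\vartheta|^3$ covers.

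The expectation of (8) is at most $C(m/K)^{3/2}$. Apply $\mathbb E_m$ to (7) and insert Proposition 4.1. By (3), the additional expected error is at most $Cm(\varepsilon_K/K+m/K^2)$. This proves (6) with $w$ and $g$ in place of $y$ and $p$.

Multiplication by $\eta$ followed by addition of the noise acts linearly on signed measures and does not increase $\|\cdot\|_1$. It sends $g_{(a,v)}$ to $p_{(a,v)}$ and commutes with derivatives in $(a,v)$. This gives (6). ∎

We can now state the main result. For a symbol $\mathsf s\in\mathcal S$, let
$$
\pi_{\mathsf s}(a,v)=\mathbb P\Big(\mathrm{dec}\big(\beta(\eta a\mathsf s+\sqrt{\eta^2v+\sigma^2}\,Z)\big)\ne\mathsf s\Big).
$$

**Theorem 4.2 (Error of SEP).** *The following hold for all $1\le k,m\le K$.*

1. *We have $\mathrm{TV}_m\le C(m/K+\sqrt m\,|\delta|)\le C(m+\sqrt m\ln K)/K$. In particular,*
$$
\sup_\beta|\widehat{\mathrm{SEP}}_k(\beta)-\overline{\mathrm{SEP}}(\beta)|\le C\,\frac{\ln K}K .
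$$
2. *If $f$ has variation at most $L$ on $\mathcal I$, then $\mathrm{TV}_m\le C(1+L)m/K$, and*
$$
\sup_\beta|\widehat{\mathrm{SEP}}_k(\beta)-\overline{\mathrm{SEP}}(\beta)|\le\frac{C(1+L)}K .
$$
3. *If $f$ is absolutely continuous on $\mathcal I$, then, uniformly in $\beta$,*
$$
\widehat{\mathrm{SEP}}_k(\beta)-\overline{\mathrm{SEP}}(\beta)=\frac1{K|\mathcal S|}\sum_{\mathsf s\in\mathcal S}\Big[\big(b+(|\mathsf s|^2-\sigma_s^2)J_\rho\big)\cdot\nabla+\tfrac12\Delta:\nabla^2\Big]\pi_{\mathsf s}(\bar\theta)+o\Big(\frac1K\Big). \tag{9}
$$

Part 1 shows that any $m=o(K)$ users behave asymptotically like independent scalar Gaussian channels.

*Proof.* We have $2\,\mathrm{TV}_m=\mathbb E\|\mathcal L_m-p_{\bar\theta}\|_1$. By (3) and $\mathbb E|\tau|\le C\sqrt m$, the correction terms in (6) have expected norm at most $C(\sqrt m|\delta|+m/K)$. Lemma 4.1 now gives parts 1 and 2. For part 3, take $m=1$, integrate (6) over the error event, and use $\delta=o(1/K)$. ∎

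**Remark 4.1.** The derivative of the Marchenko–Pastur density in $c$ is integrable, locally uniformly in $c\in(0,1)$. Hence $\bar\theta$ is locally Lipschitz in $c$. By (3), evaluating (2) at $\gamma$ instead of $N/K$ adds at most $C\sqrt m\,|N/K-\gamma|$ to the bounds. Some such term is unavoidable, since $\overline{\mathrm{SEP}}$ depends on $\gamma$.

### 4.3 Sharpness of the bounds

In this subsection $N=\gamma K$, so the coefficients do not depend on $K$. The *one-bit system* is given by
$$
q(z)=\frac{\operatorname{sgn}\operatorname{Re}z+i\operatorname{sgn}\operatorname{Im}z}{\sqrt2},\qquad \mathcal S=\Big\{\frac{\pm1\pm i}{\sqrt2}\Big\},\qquad \eta=\beta=1 .
$$
Let $Q$ be the standard normal tail function.

**Theorem 4.3 (Matching lower bounds).** *Fix the system parameters.*

1. *If $\Delta\ne0$, there is $\kappa_0>0$ such that $\mathrm{TV}_m\ge\kappa_0m/K$ for all large $K$ and all $2\le m\le K$. If $\Delta_{33}\ne0$, this also holds for $m=1$. For ZF, $\Delta_{33}>0$ whenever $q$ takes finitely many values and $\overline C_1\ne0$.*
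2. *In the one-bit system with MF, let $r=\sqrt{2\gamma/(\pi(1+\sigma^2))}$. Then*
$$
\lim_{K\to\infty}K\big(\widehat{\mathrm{SEP}}_k-\overline{\mathrm{SEP}}\big)=-\frac{2r\,(1-Q(r))\,e^{-r^2/2}}{\pi\sqrt{2\pi}\,(1+\sigma^2)}\ne0 .
$$
3. *In the one-bit system there is an $f$, continuous outside a countable set and with $d\le f(d)\le2d$, such that*
$$
\limsup_{K\to\infty}\frac K{\ln K}\big|\widehat{\mathrm{SEP}}_k-\overline{\mathrm{SEP}}\big|>0 .
$$

The example in part 3 satisfies Assumptions 2.1–2.4 of [15]. Thus $\ln K/K$ is the optimal rate for the class of precoders and quantizers considered there.

*Proof.* **Part 1.** Fix $s_{[m]}$ and write the correction in (6) as $p_{\bar\theta}\mathcal P$. Under $p_{\bar\theta}$ the users are independent. Let $\ell_k$ be the gradient in $(a,v)$ of the log-density of user $k$. It is centered, and with $\varsigma=\eta^2\overline T_g^2+\sigma^2$ its covariance is
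$$
\operatorname{diag}\big(2\eta^2|s_k|^2/\varsigma,\ 2\eta^2|s_k|^2/\varsigma,\ \eta^4/\varsigma^2\big).
$$
This is at least $\kappa_1I_3$ for some $\kappa_1>0$. The product rule gives
$$
\mathcal P=\sum_{k\le m}\mathcal P_k(y_k)+\frac1K\sum_{j<k}\ell_j^{\mathsf T}\Delta\ell_k
$$
with centered functions $\mathcal P_k$. All the summands are orthogonal, so
$$
\|\mathcal P\|_{L^2}\ge\frac{\kappa_1\|\Delta\|_F}{K}\binom m2^{1/2}.
$$
If $m=1$ and $\Delta_{33}\ne0$, the quartic part of $K\mathcal P$ is a fixed nonzero multiple of $|y_1|^4$. Then $K\|\mathcal P\|_{L^2}$ is bounded below in this case too.

Now $\mathcal P$ is a polynomial of degree at most four in Gaussian variables. Hypercontractivity [8, Chapter 5] gives $\|\mathcal P\|_{L^4}\le9\|\mathcal P\|_{L^2}$, and Hölder's inequality then gives $\|\mathcal P\|_{L^1}\ge\|\mathcal P\|_{L^2}/81$. By (6),
$$
2\,\mathrm{TV}_m\ge\big(\kappa_2-C\sqrt{m/K}-\varepsilon_K\big)\frac mK
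$$
for some $\kappa_2>0$. This proves the bound when $m/K$ is below a small constant. Monotonicity in $m$ extends it to all $m\le K$.

For ZF we have $h=0$, so $(\Sigma_1)_{33}=\overline C_2^4=\overline T_g^4$ and $\Delta_{33}=(J\Omega J^{\mathsf T})_{33}$. Also $\alpha^2\phi'(\alpha^2)=\operatorname{Cov}(\Phi(\alpha Z),|Z|^2)$ and $\operatorname{var}|Z|^2=1$. So the last block of $\Omega$ is $c$ times the residual covariance of $\Phi(\alpha Z)$ after regression on $|Z|^2$. If $\Delta_{33}=0$, then
$$
|q(z)|^2-2\operatorname{Re}\big(\overline C_1^\dagger z^\dagger q(z)\big)
$$
is almost everywhere an affine function of $|z|^2$. But $q$ equals a nonzero constant on some set of positive measure. On that set a real polynomial with nonzero linear part would vanish, which is impossible.

**Part 2.** We compute with the unclipped channel. The vector $z=H^{\mathsf H}s$ has i.i.d. $\mathcal{CN}(0,c)$ entries and is independent of $\Pi H$ given $s$. Hence $A=K^{-1}\sum_jz_j^\dagger q(z_j)$, and $(K-1)B$ is an independent sum of $K-1$ standard exponential variables.

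The variable $Z^\dagger q(Z)$ has mean $\sqrt{2/\pi}$ and covariance $(\frac12-\frac1\pi)I_2$. Therefore
$$
\mathbb E\theta=\bar\theta=(\sqrt{2\gamma/\pi},\,1),\qquad
K\operatorname{Cov}\theta\to\operatorname{diag}\big(\tfrac12-\tfrac1\pi,\ \tfrac12-\tfrac1\pi,\ 1\big).
$$
Proposition 4.1 identifies $b=0$ and $\Delta=\operatorname{diag}(-1/\pi,-1/\pi,0)$. By the heat equation, the operator in (9) acts on $\pi_{\mathsf s}$ as $-(2/\pi)\partial_v$. For real $a$,
$$
\pi_{\mathsf s}(a,v)=1-\Big(1-Q\big(a/\sqrt{v+\sigma^2}\big)\Big)^2. \tag{10}
$$
Differentiating in $v$ gives the stated limit.

**Part 3.** The densities of $\nu$ and $\mu$ are real analytic near $\mathcal U_K$. By part 3 of Lemma 4.1, there is therefore a finite union of intervals $\mathcal E_K\subset\mathcal U_K$ with $|(\nu-\mu)(\mathcal E_K)|\ge\kappa\ln K/K$.

Choose $K_1<K_2<\cdots$ growing so fast that:

- the sets $\mathcal U_{K_j}$ are disjoint;
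- $\bigcup_{i<j}\mathcal E_{K_i}$ consists of at most $\sqrt{\ln K_j}$ intervals;
- at $K=K_j$, the interval $[\min\mathcal U_{K_{j+1}},\sqrt{\lambda_+}]$ has $(\nu+\mu)$-mass at most $1/K_j$.

Put $\mathcal E=\bigcup_j\mathcal E_{K_j}$ and $f(d)=d(1+\mathbf 1_{\mathcal E}(d))$. Then
$$
\psi(d)=(d^2,d^2,d^4)+\mathbf 1_{\mathcal E}(d)\,(3d^2,d^2,3d^4).
$$
Along $K=K_j$, part 1 of Lemma 4.1 gives
$$
\delta=(\nu-\mu)(\mathcal E_K)\,(3\lambda_+,\lambda_+,3\lambda_+^2)+o(\ln K/K). \tag{11}
$$
By (6), the error of the SEP is, up to $O(1/K)$, the derivative of $Y\mapsto\pi_{\mathsf s}(\Psi(1,Y,0))$ at $\mathbb E\psi(d)$ in the direction $\delta$. By (5) and (10), this map is a function with strictly positive derivative of
$$
\ln(Y_3+c'Y_1)-2\ln Y_2,\qquad c'=c\big(\tfrac\pi2(1+\sigma^2)-1\big)>0 .
$$
At $Y=(1,1,1+c)$, the derivative of this expression in the direction $(3\lambda_+,\lambda_+,3\lambda_+^2)$ is
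$$
\frac{3\lambda_+(\lambda_++c')}{1+c+c'}-2\lambda_+>0 ,
$$
because $\lambda_+>1+c$. For large $K_1$, the point $\mathbb E\psi(d)$ is close to $(1,1,1+c)$, so the derivative is positive there too. The claim follows from (11). ∎

## 5 The impact on SINR

The equality-constrained SINR maximization problems in [15, Section 5] meet the power budget $P_T$ exactly. They use
$$
\eta=\frac{\sqrt{NP_T}}{\|q(Ps)\|}\ \text{ in (1)},\qquad
\eta=\sqrt{\frac{P_T}{\mathbb E|q(\alpha Z)|^2}}\ \text{ in (2)}. \tag{12}
$$
We set $\eta=0$ when $q(Ps)=0$. The next theorem supplies the rate left open in the discussion of [15, Theorem 5.3], for classes of precoders whose power is bounded away from zero.

**Theorem 5.1.** *Both for a common deterministic $\eta$ and for the choice (12),*
$$
|\widehat{\mathrm{SINR}}_k-\overline{\mathrm{SINR}}|\le C(1/K+|\delta|).
$$
*Let $\mathcal F$ be a class of precoding functions that are uniformly bounded and of uniformly bounded variation on $\mathcal I$, with $\mathbb Ef^2(d)$ uniformly bounded away from zero. Then*
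$$
\Big|\sup_{f\in\mathcal F}\widehat{\mathrm{SINR}}_k(f)-\sup_{f\in\mathcal F}\overline{\mathrm{SINR}}(f)\Big|\le\frac{C_{\mathcal F}}K .
$$
*Any maximizer of $\overline{\mathrm{SINR}}$ over $\mathcal F$ is within $2C_{\mathcal F}/K$ of optimal in the finite system.*

*Proof.* Rescaling $y$ and $\sigma$ lets us assume $\eta=1$ in the first case and $P_T=1$ in the second. By exchangeability,
$$
\mathbb E[s_k^\dagger y_k]=\mathbb E[\eta\rho A],\qquad
\mathbb E|y_k|^2=\mathbb E\big[\eta^2\big(\rho|A|^2+(1-1/K)B\big)\big]+\sigma^2 .
$$
In the second case $\eta=X_2^{-1/2}$, where $X_2=\|q(Ps)\|^2/N$.

Consider the deviation of $(\rho,\theta,X_2)$ from $(\sigma_s^2,\bar\theta,\mathbb E|q(\alpha Z)|^2)$. Its mean is $O(1/K+|\delta|)$ and its second moment is $O(1/K)$. For $\theta$ this is Proposition 4.1 with $m=1$. For $X_2$ it follows from (5), the moment estimates (20) below, and Taylor's formula.

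The two integrands above are bounded, since $\|\eta w\|^2\le CK$ for the clipped channel. They are smooth near the limit point. Taylor's formula therefore shows that both moments differ from those of (2) by $O(1/K+|\delta|)$. The limiting denominator $\sigma_s^2(\eta^2\overline T_g^2+\sigma^2)$ is bounded below, which proves the first bound.

By Lemma 4.1 and the convention on constants, this bound is $O(1/K)$ uniformly over $\mathcal F$. The other two assertions follow. ∎

## 6 Concluding remarks

The Gaussian model of linear-quantized precoding predicts the SEP with an error of optimal order $1/K$ for precoders of bounded variation, and $\ln K/K$ for general precoders. The extra logarithm comes only from the mean spectral density of the channel. The regularity of the quantizer plays no part in either rate.

The coefficient of $1/K$ is explicit, but we have not tracked the constants in the remainders. The lower bound of order $m/K$ needs some nondegeneracy condition, since the Gaussian model is exact for a constant quantizer. We have not classified the systems with $\Delta=0$. The proofs also rely on unitary invariance and perfect channel knowledge, so correlated and non-Gaussian channels require further work.

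## Appendix A

### A.1 Proof of Lemma 4.1

Notation in this subsection is local, and the channel is unclipped. Put
$$
x=Nd^2=N+K+2\sqrt{NK}\,u,\qquad a(u)=2NK/x,
$$
and regard $\nu$ and $\mu$ as measures in $u$.

Let $\varphi_j(x)$ be the orthonormal Laguerre functions of parameter $N-K$, with positive leading coefficients. The mean eigenvalue density of $NHH^{\mathsf H}$ is $\sum_{j<K}\varphi_j^2$ [6]. The Christoffel–Darboux and differentiation formulas (compare [12]) read
$$
\sum_{j<K}\varphi_j^2=\sqrt{NK}\,(\varphi_{K-1}\partial_x\varphi_K-\varphi_K\partial_x\varphi_{K-1}),
$$
$$
x\,\partial_x\varphi_K=\sqrt{NK}\,(\varphi_{K-1}-u\varphi_K),\qquad
x\,\partial_x\varphi_{K-1}=\sqrt{NK}\,(u\varphi_{K-1}-\varphi_K).
$$
Set $F_\pm=(NK)^{1/4}(\varphi_K\pm\varphi_{K-1})$ and $E=\frac12[(1-u)F_+^2+(1+u)F_-^2]$. With primes denoting derivatives in $u$, these formulas become
$$
F_+'=-a(1+u)F_-,\qquad F_-'=a(1-u)F_+,\qquad K\nu(\mathrm du)=aE\,\mathrm du. \tag{13}
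$$
Let $S=F_+F_-$. For $|u|<1$, define
$$
G=\frac E{\sqrt{1-u^2}},\quad T=\frac{(1-u)F_+^2-(1+u)F_-^2}{2\sqrt{1-u^2}},\quad k=2a\sqrt{1-u^2},\quad g=\frac1{1-u^2},\quad \epsilon=\frac gk .
$$
Then $K\nu(\mathrm du)=\frac12kG\,\mathrm du$ and $K\mu(\mathrm du)=\frac1{2\pi}k\,\mathrm du$. From (13),
$$
G'=-gT,\qquad S'=kT,\qquad T'=-gG-kS,\qquad S^2+T^2=G^2. \tag{14}
$$
On $[-1,1]$, the function $a/K$ is smooth and bounded above and below, uniformly in $K$. Hence $\epsilon\asymp K^{-1}(1-u^2)^{-3/2}$, and the variation of $\epsilon$ between $0$ and $u$ is at most $C\epsilon(u)$.

**Step 1. The bulk.** Put $G_0=G(0)$ and $u_0=1-L_0K^{-2/3}$. By (14), $G'=-\epsilon S'$. Integration by parts and $|S|\le G$ give
$$
|G(u)-G_0|\le C\epsilon(u)\max_{[-u_0,u_0]}G\qquad(|u|\le u_0).
$$
On this interval $\epsilon\le CL_0^{-3/2}$. Fixing $L_0$ large, we obtain
$$
G\le2G_0,\qquad |G-G_0|\le C\epsilon\,G_0\qquad(|u|\le u_0). \tag{15}
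$$
Let $n(u)=\int_u^1k$. On $[0,1]$ it equals $K(1-u)^{3/2}$ times a smooth function. So $n\epsilon$ is bounded and has bounded variation, uniformly in $K$. Two integrations by parts give
$$
\int_0^uk(G-G_0)=-n(u)\big(G(u)-G_0\big)-\int_0^un\epsilon S'=O(G_0)\qquad(0\le u\le u_0). \tag{16}
$$
The same argument, with $\int_{-1}^uk$ in place of $n$, treats $-u_0\le u\le0$.

**Step 2. The edges.** By (13), $2aE=-S'+2a(1-u)F_+^2$. The last term is nonpositive for $u\ge1$ and is at most $4aE$ on $[u_0,1]$. Since $S$ vanishes at infinity,
$$
2K\nu(u>u_0)\le S(u_0)+4\int_{u_0}^1aE .
$$
On $[u_0,1]$ we have $E'=(F_-^2-F_+^2)/2\le E$. Hence $E\le CE(u_0)\le CG_0K^{-1/3}$ there. It follows that $K\nu(u>u_0)\le CG_0$.

Interchanging the roles of $F_+$ and $F_-$ gives $K\nu(u<-u_0)\le CG_0$. Here $S$ vanishes at $x=0$ because $N>K$. Directly, $K\mu(|u|>u_0)\le C$.

**Step 3. Parts 1 and 2.** Since $\nu$ and $\mu$ have mass one, (16) and Step 2 give $K=G_0(\pi K+O(1))$. So $G_0=1/\pi+O(1/K)$. The bound for intervals now follows from (16) and Step 2.

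By (15), $|G-1/\pi|\le C\epsilon$ on $[-u_0,u_0]$. Therefore
$$
K\|\nu-\mu\|_1\le C+C\int_{-u_0}^{u_0}g\le C\ln K .
$$
This proves part 1 and the first bound of part 2. Integration by parts shows that every function $\chi$ of bounded variation satisfies
$$
K\Big|\int_{\mathcal I}\chi\,\mathrm d(\nu-\mu)\Big|\le C\Big(\sup_{\mathcal I}|\chi|+\text{variation of }\chi\text{ on }\mathcal I\Big). \tag{17}
$$
This gives the second bound.

For each fixed $j$, the complex Wishart moments satisfy $\int d^{2j}\,\mathrm d(\nu-\mu)=O(K^{-2})$ [6]. The contribution from outside $\mathcal I$ is exponentially small. So the left side of (17) tends to zero for polynomials in $d^2$. These are dense in $W^{1,1}(\mathcal I)$. By (17), the left side tends to zero for every absolutely continuous $\chi$.

**Step 4. Part 3.** The set $\mathcal U_K$ corresponds to $K^{-1/2}\le1-u\le K^{-1/4}$, and all integrals in this step are over it. There $\epsilon\le CK^{-1/4}$, $G=1/\pi+O(K^{-1/4})$, and $\int g=\frac18\ln K+o(1)$. By (14) and integration by parts,
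$$
\int k(G-1/\pi)S=-\int(G-1/\pi)(T'+gG)=-\int gT^2+o(1).
$$
Also $g(T^2-S^2)=\epsilon(ST)'+\epsilon gGS$, whose integral is $o(1)$. Since $S^2+T^2=G^2$, we get
$$
\int gT^2=\frac{\ln K}{16\pi^2}+o(1).
$$
Finally $|S|\le G\le1$ on this set for large $K$. Hence
$$
K|\nu-\mu|(\mathcal U_K)=\frac12\int k|G-1/\pi|\ge\frac{\ln K}{32\pi^2}-o(1). \qquad\blacksquare
$$

### A.2 Proof of Proposition 4.1

We use two standard facts about a uniform unit vector $\xi\in\mathbb C^p$. First, a $1$-Lipschitz function of $\xi$ deviates from its mean by $O(p^{-1/2})$ in $L^4$ [10]. Second, for Hermitian $M$,
$$
\operatorname{var}(\xi^{\mathsf H}M\xi)=\frac{\operatorname{tr}M^2-(\operatorname{tr}M)^2/p}{p(p+1)}. \tag{18}
$$
We also use the following observation repeatedly. If a function is bounded on a bounded set and smooth near one of its points, then Taylor's remainder bounds at that point hold on the whole set.

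**Step 1. An exact representation.** This step is a coordinate-free form of [14, Theorem 1]. Put
$$
W=HH^{\mathsf H},\qquad e=s/\|s\|,\qquad z=Ps,\qquad \langle\chi\rangle=e^{\mathsf H}\chi(W^{1/2})e,\qquad Y=\langle\psi\rangle .
$$
Then $Hz=W^{1/2}f(W^{1/2})s$, and
$$
t:=\|z\|^2/N=c\rho Y_1,\qquad s^{\mathsf H}Hz=\|s\|^2Y_2,\qquad \|\Pi Hz\|^2=\|s\|^2(Y_3-Y_2^2).
$$
Replace $H$ by $HO^{\mathsf H}$, where $O$ is an independent Haar unitary matrix. This preserves the law of the system, and $w$ becomes $HO^{\mathsf H}q(\tilde z)$ with $\tilde z=Oz$. Given $(H,s)$, the vector $\tilde z$ is uniform on the sphere of radius $\sqrt{Nt}$.

Let $X=N^{-1}\sum_j\Phi(\tilde z_j)$ and $\Xi=(\rho,Y,X-\phi(t))$, and define $C_1$ and $C_2\ge0$ by (5). Then $q(\tilde z)-C_1\tilde z$ is orthogonal to $\tilde z$ and has norm $C_2\sqrt N$.

Let $\mathcal G$ be the $\sigma$-field generated by $(H,s,\tilde z)$. Given $\mathcal G$, the law of $O$ is invariant under right multiplication by unitary matrices fixing $z$. Hence
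$$
w=C_1Hz+C_2\zeta,\qquad \zeta=\sqrt N\,H\xi, \tag{19}
$$
where $\xi$ is conditionally uniform on the unit sphere of $z^\perp$. Since $t|C_1|^2+C_2^2\le M_0^2$ and $Y_2^2\le Y_3\le CY_1$, both $\Xi$ and $\Psi(\Xi)$ are bounded.

**Step 2. The spectral averages.** For a bounded real Borel function $\chi$ on $\mathcal I$, let $L_\chi=K^{-1}\sum_i\chi(d_i)$. Extend $\chi$ by constants outside $\mathcal I$, so that the $d_i$ may be taken unclipped.

By Andréief's identity, $\mathbb E\exp(a\sum_i\chi(d_i))$ is the determinant of the Gram matrix of $\varphi_0,\dots,\varphi_{K-1}$ with weight $e^{a\chi}$. The arithmetic–geometric mean inequality for its eigenvalues gives
$$
\mathbb E\exp\Big(a\sum_i\chi(d_i)\Big)\le\Big(\int e^{a\chi}\,\mathrm d\nu\Big)^K\qquad(a\in\mathbb R).
$$
Hoeffding's lemma and comparison of second derivatives at $a=0$ yield
$$
\|L_\chi-\mathbb EL_\chi\|_{L^4}\le C\|\chi\|_\infty K^{-1/2},\qquad K\operatorname{var}L_\chi\le\int\chi^2\,\mathrm d\nu .
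$$
If $\chi$ is Lipschitz, then $L_\chi$ is $O(K^{-1/2})$-Lipschitz in the Frobenius norm of the unclipped channel. The Gaussian Poincaré inequality then gives $\operatorname{var}L_\chi=O(K^{-2})$.

By Lemma 4.1, $\nu$ converges in total variation to the law $\mu_\infty$ corresponding to $c=1/\gamma$. Approximate a general $\chi$ in $L^2(\mu_\infty)$ by Lipschitz functions, and apply the variance bound above to the difference. This shows that $K\operatorname{var}L_\chi\to0$ for every bounded Borel $\chi$.

The coordinates of $e$ in the Haar eigenbasis $U$ form a uniform unit vector independent of $(s,D)$. So $\langle\chi\rangle$ is independent of $s$ and has conditional mean $L_\chi$ given $D$. Concentration, (18) and Lemma 4.1 give
$$
\|\langle\chi\rangle-\mathbb E\chi(d)\|_{L^4}\le C\|\chi\|_\infty K^{-1/2},
$$
$$
\mathbb EY=\mathbb E\psi(d)+\delta+O(e^{-\kappa K}),\qquad
K\operatorname{Cov}Y=\operatorname{Cov}\psi(d)+O(\varepsilon_K).
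$$

**Step 3. The quantizer averages.** Condition on $(H,s)$. Apply Lemma 3.1 with $p=N$ and $m=1,2$ to $\Phi(\tilde z_1)$ and to $\Phi(\tilde z_1)\Phi(\tilde z_2)^{\mathsf T}$. Up to $O(N^{-2})$, their expectations are obtained by applying $1-\frac{t^2}{2N}\partial_t^2$ to $\phi$ and to $\phi\phi^{\mathsf T}$. Thus
$$
\mathbb E[X\mid H,s]=\phi(t)-\frac{t^2}{2N}\phi''(t)+O(N^{-2}),
$$
$$
N\operatorname{Cov}(X\mid H,s)=\operatorname{Cov}\Phi(\sqrt t\,Z)-t^2\phi'(t)\phi'(t)^{\mathsf T}+O(N^{-1}).
$$
The errors are uniform for $0<t\le C$, and $t\phi'$ and $t^2\phi''$ are bounded there, because $\Phi$ grows at most linearly.

Split the sum defining $X-\phi(t)$ into two blocks of at most $2N/3$ terms. By the bound $r\le C$ in Lemma 3.1, the fourth moment of each block is at most $C$ times its value for independent Gaussian coordinates. Hence $\|X-\phi(t)\|_{L^4}\le CK^{-1/2}$.

Together with Step 2, this gives
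$$
\begin{gathered}
\|\Xi-\bar\Xi\|_{L^4}\le CK^{-1/2},\qquad
\mathbb E_m[\Xi-\bar\Xi]\doteq\Big(\frac\tau K,\ \delta,\ -\frac{c\alpha^4}{2K}\phi''(\alpha^2)\Big),\\
\mathbb E_m[(\Xi-\bar\Xi)(\Xi-\bar\Xi)^{\mathsf T}]\doteq\frac\Omega K .
\end{gathered} \tag{20}
$$
For the last relation, three further points are needed.

- We have $\mathbb E_m(\rho-\sigma_s^2)^2=[\tau^2+(K-m)\operatorname{var}|s_1|^2]/K^2$, and $\mathbb E\tau^2\le Cm$.
- By independence, the mixed moment of the first two blocks is $\tau\delta/K+O(e^{-\kappa K})$.
- The third block has conditional mean $O(1/K)$ given $(H,s)$, so its mixed moments with the others are $O(K^{-3/2})$ in $L^1$.

**Step 4. Averaging over $\xi$.** Given $\mathcal G$, the vector $\zeta$ is circularly symmetric, with covariance
$$
R=\frac N{N-1}\Big(W-\frac{Hzz^{\mathsf H}H^{\mathsf H}}{\|z\|^2}\Big).
$$
Put $u=C_1\Pi Hz=C_1\|s\|\,(W^{1/2}f(W^{1/2})-Y_2I_K)e$. By (19),
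$$
A=C_1Y_2+\frac{C_2e^{\mathsf H}\zeta}{\|s\|},\qquad
B=\frac{\|u\|^2+2C_2\operatorname{Re}(u^{\mathsf H}\zeta)+C_2^2\|\Pi\zeta\|^2}{K-1}. \tag{21}
$$
We have
$$
\operatorname{tr}(\Pi R)=\frac N{N-1}\Big(\operatorname{tr}W-\langle d^2\rangle-\frac{Y_3-Y_2^2}{Y_1}\Big).
$$
It follows that
$$
\mathbb E[\theta\mid\mathcal G]=\Psi(\Xi)+\frac{(0,0,\hat b)^{\mathsf T}}K+O\Big(\frac{1+|\operatorname{tr}W-K|}{K^2}\Big), \tag{22}
$$
where
$$
\hat b=\rho|C_1|^2(Y_3-Y_2^2)+C_2^2\Big(\operatorname{tr}W-K+1+c-\langle d^2\rangle-\frac{Y_3-Y_2^2}{Y_1}\Big).
$$
Before clipping, $N\operatorname{tr}W$ is a sum of $NK$ standard exponential variables. So $\operatorname{tr}W-K$ is bounded in $L^4$, has exponentially small mean, and is independent of $s$. By Steps 2 and 3, $\hat b$ is bounded in $L^4$, and
$$
\hat b=b_0+\overline C_2^2(\operatorname{tr}W-K)+O(K^{-1/2})\quad\text{in }L^1 .
$$
Hence $\mathbb E_m\hat b/K\doteq b_0/K$. Expand $\Psi$ to second order in (22) and use (20). The remainder has expectation $O(K^{-3/2})$. This proves the formula for the conditional mean.

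Next let $\mathsf M=(\mathsf M_A,\mathsf M_B)=\theta-\mathbb E[\theta\mid\mathcal G]$. By (21), $\theta$ is a $C$-Lipschitz function of $\xi$, so $\|\mathsf M\|_{L^4}\le CK^{-1/2}$. With (20) and (22), this proves $\|\theta-\bar\theta\|_{L^4}\le CK^{-1/2}$.

It remains to compute the covariance of $\mathsf M$. For bounded real $\chi_1,\chi_2$, Step 2 gives
$$
e^{\mathsf H}\chi_1(W^{1/2})\,R\,\chi_2(W^{1/2})e=\Lambda(\chi_1,\chi_2)+O(K^{-1/2})\quad\text{in }L^1 .
$$
The compression of $H^{\mathsf H}\Pi H$ to $z^\perp$ differs from $H^{\mathsf H}H$ by a matrix of bounded rank and norm. So (18) gives
$$
\operatorname{var}(\|\Pi\zeta\|^2\mid\mathcal G)=\operatorname{tr}W^2-\frac{(\operatorname{tr}W)^2}N+O(1)=K+O(\sqrt K)\quad\text{in }L^1 .
$$
By circular symmetry, $\mathbb E[\mathsf M_A^2\mid\mathcal G]=0$, and the linear and quadratic terms in (21) are conditionally uncorrelated. Therefore, up to $O(K^{-1/2})$ in $L^1$,
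$$
K\,\mathbb E[|\mathsf M_A|^2\mid\mathcal G]=\frac{\overline C_2^2\Lambda(1,1)}{\sigma_s^2},\qquad
K\,\mathbb E[\mathsf M_A\mathsf M_B\mid\mathcal G]=\overline C_2^2\,\overline C_1\Lambda(1,h),
$$
$$
K\,\mathbb E[\mathsf M_B^2\mid\mathcal G]=2\sigma_s^2\overline C_2^2|\overline C_1|^2\Lambda(h,h)+\overline C_2^4 .
$$
That is, $\mathbb E_m[\mathsf M\mathsf M^{\mathsf T}]\doteq\Sigma_1/K$.

Since $\mathbb E[\mathsf M\mid\mathcal G]=0$, there is no mixed term between $\mathsf M$ and $\mathbb E[\theta\mid\mathcal G]-\bar\theta$. By (20) and (22), the latter contributes $J\Omega J^{\mathsf T}/K$ to the second moment, up to the permitted error. The two contributions sum to $\Sigma/K$. ∎
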